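# Horizon-Free Regret Bounds with Switching Costs via the Offline Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic variation is known not to control regret once switching costs (SCs) are charged. This work identifies a quantity that does. Let $k(w)$ be the number of switches made by the offline optimum when it pays a price $w$ per switch. For $N$ experts, losses in $[0,1]$ and SCs of at most $B$, we give an efficient algorithm whose expected regret to the best fixed expert, SCs included, is
$$O\big(w\log N\sqrt{k(w)+1}\big)$$
for all $w\ge\max\{B,1\}$ simultaneously, whatever the time horizon.

This follows from a bound for arbitrary real losses in terms of the *variation at price $w$*, which equals the relative quadratic variation at price zero. For every possible budget on this variation across prices, the same algorithm is minimax optimal up to a universal constant. We also treat metric SCs and convex losses.

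As an application, we bound option prices in an adversarial market with proportional transaction costs. The bounds remain non-trivial for price paths of unbounded length, and for a single stock they converge to the Black-Scholes price.

**Keywords:** Online Learning, Switching Costs, Data-Dependent Regret Bounds, Work Functions, Option Pricing

## 1. Introduction

In the *best expert* setting, a learner holds one of $N\ge2$ experts, $e_t$, at each time $t=1,\dots,T$. A loss vector $\mathbf l_t\in\mathbb R^N$ is then revealed, and the learner pays $l_{e_t,t}$. Replacing $e_t$ by $e_{t+1}$ costs a further $\sigma(e_t,e_{t+1})\in[0,B]$, where $\sigma(i,i)=0$ and $B>0$ is a known upper bound. The learner may randomize, and the losses are fixed in advance. With $\mathbf L_t=\sum_{s\le t}\mathbf l_s$ and $L_t^*=\min_iL_{i,t}$, the *augmented regret* is
$$\widetilde R_T=\sum_{t=1}^Tl_{e_t,t}+\sum_{t=1}^{T-1}\sigma(e_t,e_{t+1})-L_T^*.$$

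When switching is free, quadratic variation serves as an intrinsic clock: regret grows like its square root, no matter how many rounds are played. Gofer (2014) proved that this fails under any normed SC, and restored a bound by also limiting the total length of the losses. Length, however, counts every small oscillation and every long trend, and it diverges for a finely sampled stock price. That paper asked what other constraints might take its place.

We answer this question through the behavior of a clairvoyant player who also pays for switching. The benchmark remains the best fixed expert. The clairvoyant player only measures how hard the sequence is.

### 1.1. Existing Types of Augmented Regret Bounds

For losses in $[0,1]$ and $B\ge1$, lazy algorithms achieve the zero-order bound $O(\sqrt{BT\log N})$ (Kalai and Vempala, 2005; Geulen et al., 2010). Altschuler and Talwar (2018) give high-probability guarantees, Daniely and Mansour (2019) give guarantees on every interval, and Azimzadeh and Bayraktar (2026) compute continuum limits against adaptive adversaries.

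Let $\delta_t=\max_il_{i,t}-\min_il_{i,t}$, and let $q_T=\sum_t\delta_t^2$ be the relative quadratic variation. Without SCs, regret $O(\sqrt{q_T\log N})$ is attainable (Cesa-Bianchi et al., 2007). So are bounds in terms of the variance of the losses (Hazan and Kale, 2010), their gradual variation (Chiang et al., 2012), and the number of leader changes (de Rooij et al., 2014).

With SCs, Gofer (2014) obtains $O(B\log N+\sqrt{(q_T+BL_T^*)\log N})$ for non-negative losses, given prior bounds on $q_T$ and $L_T^*$. For linear optimization his bound has order $\sqrt{\sum_t(\|\mathbf l_t\|^2+B\|\mathbf l_t\|)}$. Qiu et al. (2026) and Jacobsen et al. (2026) extend the latter to moving comparators, intervals and time-varying costs, with the same dependence on length.

### 1.2. Contributions in This Paper

Let $\mathrm{OPT}_T(w)$ be the smallest total cost of a sequence of experts that pays $w$ per switch, and let $k_T(w)$ be the fewest switches among the minimizers. Put $\kappa=1+\log_2N$. We define the *variation at price $w$* by
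$$V_T(w)=w\big(\mathrm{OPT}_T(\kappa w)-\mathrm{OPT}_T(w)\big)+q_T(w),\qquad q_T(w)=\sum_{t\le T:\,\delta_t>w}\delta_t^2 .$$
The first term measures how much the offline optimum suffers from a price increase, and the second collects the large jumps. Note that $V_T(0)=q_T$.

Our main result (Theorem 9) is an algorithm that knows only $N$ and $B$ and guarantees, for every sequence,
$$\mathbb E[\widetilde R_T]=O\Big(\inf_{w\ge B}\big\{\kappa w+\sqrt{\kappa V_T(w)}\big\}\Big).\tag{1}$$
This implies Gofer's expert bound with no prior knowledge, and it gives $O(\sqrt{\kappa q_T})$ as $B\to0$. For losses in $[0,1]$ it gives $O(\kappa w\sqrt{k_T(w)+1})$ for every $w\ge\max\{B,1\}$. We know of no earlier bound of this last form, even without SCs.

The gain can be polynomial in $T$. Let two experts alternate between the losses $(1,0)$ and $(0,1)$ for $T/2$ rounds, then incur $(1,0)$ for $T/4$ rounds and $(0,1)$ for the rest. Every loss-dependent quantity in Section 1.1 is $\Theta(T)$. Yet $k_T(w)\le1$ for $w\ge1$, so (1) is $O(B+1)$.

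Our second contribution is a matching lower bound. For *every* function $\psi$, the minimax augmented regret over sequences with $V_T(w)\le\psi(w)$ for all $w\ge B$ is given, up to a universal constant, by (1) with $\psi$ in place of $V_T$. The rate $\kappa B\sqrt{k+1}$ is also tight, including the full factor of $\log N$.

We then extend the method to metric SCs and convex losses, where the distance traveled by the offline optimum replaces its number of switches. Finally, we derive option price bounds under transaction costs that do not depend on the length of the price path.

### 1.3. Related Work

Work functions originate in the study of metrical task systems (Borodin et al., 1992). Blum and Burch (2000) connected that problem to experts, and our restarted Hedge subroutine follows their threshold algorithm. For general metrics we use the algorithm of Coester and Lee (2019). For convex costs on a line, Lin et al. (2013) bound the excess over the offline optimum by a multiple of the optimum's own SCs. That guarantee concerns the dynamic benchmark and is linear in the movement.

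Zhang et al. (2022) and Qiu et al. (2026) suppress oscillations by accumulating gradients until a threshold is crossed. For two experts, $L_T^*-\mathrm{OPT}_T(w)$ is closely related to the truncated variation of Łochowski (2011). Choosing a price is a multi-scale experts problem in the spirit of Bubeck et al. (2017), and we solve it by adapting the exponential perturbations of Kalai and Vempala (2005).

Super-replicating a call under proportional costs generally gives only the trivial price (Soner et al., 1995). Leland (1985) hedges approximately by inflating the volatility, and Fukasawa (2011) combines this idea with bounds on cumulative volatility for continuous semimartingales. Our hedges dominate the payoff on each valid path. The single-stock hedge uses the idea of a shadow price inside the bid-ask spread (Jouini and Kallal, 1995).

**Outline** Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 constructs a learner for one price, and Section 5 combines all prices. Section 6 treats option pricing, and Section 7 concludes. Three proofs appear in Appendix A.

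## 2. Additional Notation and Preliminaries

All constants hidden by $O$, $\Omega$ and $\Theta$ are universal. Note that $\kappa\ge2$ and $\kappa\ge1+\ln N$.

We allow a metric $\rho\le1$ on the experts and assume $\sigma\le B\rho$. The *uniform* metric $\rho(i,j)=1_{\{i\ne j\}}$ gives the setting of Section 1. The *movement* of a path $i_1,\dots,i_T$ is $m=\sum_{t<T}\rho(i_t,i_{t+1})$. Then $\mathrm{OPT}_T(w)$ is the minimum of $\sum_tl_{i_t,t}+wm$, and $k_T(w)$ is the least movement of a minimizer.

As a function of $w$, $\mathrm{OPT}_T$ is concave and piecewise linear, has right derivative $k_T$, and eventually equals $L_T^*$. Hence $k_T$ is non-increasing, and for $\alpha\ge1$,
$$\mathrm{OPT}_T(\alpha w)-\mathrm{OPT}_T(w)=w\int_1^\alpha k_T(ws)\,ds\le\min\{\alpha wk_T(w),\ L_T^*-\mathrm{OPT}_T(w)\}.\tag{2}$$

Let $\mathrm{Lip}(\mathbf x)=\max_{i\ne j}|x_i-x_j|/\rho(i,j)$, which is at least the range of $\mathbf x$, and let $\delta_t=\mathrm{Lip}(\mathbf l_t)$. For probability vectors, $W$ denotes the transportation distance under $\rho$. It is a jointly convex metric, and
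$$|(\mathbf p-\mathbf p')\cdot\mathbf x|\le\mathrm{Lip}(\mathbf x)\,W(\mathbf p,\mathbf p'),\qquad W(\mathbf p,\mathbf p')\le\tfrac12\|\mathbf p-\mathbf p'\|_1\le1.$$
A learner that computes distributions $\mathbf p_t$ can use optimal couplings to hold $e_t\sim\mathbf p_t$ at an expected SC of at most $BW(\mathbf p_t,\mathbf p_{t+1})$ per round. We therefore specify only the distributions.

The potential of Hedge with rate $\eta$ is $\Phi_\eta(\mathbf x)=-\frac1\eta\ln\big(\frac1N\sum_ie^{-\eta x_i}\big)$. It satisfies
$$\min_ix_i\le\Phi_\eta(\mathbf x)\le\min_ix_i+(\ln N)/\eta.\tag{3}$$

**Lemma 1** *Let $h_i\propto e^{-\eta Y_i}$ and $h_i'\propto e^{-\eta(Y_i+x_i)}$ be probability vectors, where $\mathbf x\in[0,M]^N$. Then $g=\Phi_\eta(\mathbf Y+\mathbf x)-\Phi_\eta(\mathbf Y)$ lies in $[0,M]$, and*
$$W(\mathbf h,\mathbf h')\le\eta g,\qquad g\le\mathbf h\cdot\mathbf x\le(1+\eta M)g .$$

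**Proof** We have $e^{-\eta g}=\sum_ih_ie^{-\eta x_i}$. This gives $g\in[0,M]$ and, by Jensen's inequality, $g\le\mathbf h\cdot\mathbf x$. It also gives $\sum_ih_i(1-e^{-\eta x_i})\le\eta g$. The left side is at least $\frac12\|\mathbf h-\mathbf h'\|_1$ because $h_i'\ge h_ie^{-\eta x_i}$. It is at least $\eta\,\mathbf h\cdot\mathbf x/(1+\eta M)$ because $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. ■

## 3. Lower Bounds for Every Variation Budget

In this section the metric is uniform and every switch costs exactly $B$.

The idea is to present a random walk with steps of size $B$, so that reacting during a step is never worthwhile. The walk must also respect a budget at all prices at once, which we arrange by stopping it. To a walk $S_0=0,S_1,\dots,S_\tau$ with $\pm1$ steps, associate the two-expert sequence with loss $(1,0)$ for each upward step and $(0,1)$ for each downward step.

**Lemma 2** *For every $a\ge1$, the simple random walk has a bounded stopping time $\tau$ with $\mathbb E|S_\tau|=\Omega(a)$, such that the associated sequence always satisfies*
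$$L_\tau^*-\mathrm{OPT}_\tau(w)\le(a^2/w-w)_+\quad\text{for all }w\ge1 .$$

Appendix A contains the proof.

**Theorem 3** *Fix a learner and $\epsilon>0$. Each claim below holds for some sequence with losses in $[0,\epsilon]$ and $q_T\le\epsilon$.*

*(i) Given an integer $k\ge0$: $k_T(B)\le k$ and $\mathbb E[\widetilde R_T]=\Omega(\kappa B\sqrt{k+1})$.*

*(ii) Given $a\ge1$: $L_T^*-\mathrm{OPT}_T(w)\le\kappa(a^2B^2/w-w)_+$ for all $w\ge B$, and $\mathbb E[\widetilde R_T]=\Omega(\kappa aB)$.*

**Proof** Let $d=\lfloor\log_2N\rfloor\in[\kappa/3,\kappa]$, and label the experts by $\{-1,1\}^d$, using every label. A *block of type $j$* draws a fresh fair sign and lasts $\nu$ rounds. In each of these rounds, the experts whose $j$th coordinate equals the sign lose $B/\nu$, and the others lose nothing.

With probability $1/2$ the learner starts a block on a losing expert. It then pays at least $B$ in that block, by staying or by switching. Suppose that the number of blocks $n$ is bounded, and that the presence and type of each block are determined by earlier signs. If $S^{(j)}$ is the sum of the signs of type $j$, then $L_T^*=\frac B2(n-\sum_j|S^{(j)}|)$. Averaging also over the signs,
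$$\mathbb E[\widetilde R_T]\ge\frac B2\sum_{j=1}^d\mathbb E|S^{(j)}|,\tag{4}$$
and some realization attains at least this average. We may pad with zero losses to a common horizon. A large $\nu$ meets both conditions involving $\epsilon$.

(i) Present $k+1$ groups, each with one block of every type. Every group has an expert with zero loss, so $\mathrm{OPT}_T(B)\le kB$. As losses are non-negative, $k_T(B)\le k$. A sum $S$ of $n$ fair signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}$, so (4) gives the claim.

(ii) For $j=1,\dots,d$ in turn, present blocks of type $j$ until the stopping time of Lemma 2. The regret bound follows from (4).

Within a block, any path can be replaced by the best expert it visits there, without adding switches. Thus $\mathrm{OPT}_T$ does not depend on $\nu$. Projecting a path onto coordinate $j$ during stage $j$ shows that $\mathrm{OPT}_T(w)$ is at least the sum of the $d$ two-expert optima. Moreover, $L_T^*$ equals the sum of the $d$ best two-expert losses. Summing Lemma 2, rescaled by $B$, completes the proof. ■

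**Corollary 4** *For every $\psi:[B,\infty)\to[0,\infty]$ and every learner, the supremum of $\mathbb E[\widetilde R_T]$ over finite sequences with $V_T(w)\le\psi(w)$ for all $w\ge B$ is*
$$\Omega\Big(\inf_{w\ge B}\big\{\kappa w+\sqrt{\kappa\psi(w)}\big\}\Big).$$

**Proof** Let $R=\inf_{w\ge B}\sqrt{\kappa^2w^2+\kappa\psi(w)}\ge\kappa B$. Apply Theorem 3(ii) with $\epsilon=B$ and $a=R/(\kappa B)$, or with arbitrarily large $a$ if $R=\infty$. For $w\ge B$ we have $q_T(w)=0$, so (2) gives $V_T(w)\le\kappa(a^2B^2-w^2)_+\le\psi(w)$. ■

## 4. Augmented Regret Bounds at a Fixed Price

Fix $w\ge B$. We begin with the idea of the construction.

We subtract from the losses the increments of the offline optimum's work function. The remaining *residual* losses are non-negative, and the offline optimum incurs none of them. Let $G=L_T^*-\mathrm{OPT}_T(w)$ and ignore large jumps. Hedge, run on the residuals with a small rate $\eta$, has augmented regret $O(\kappa/\eta+\eta wG)$. This is not yet enough, since one long trend and its reversal make $G$ large.

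A second, fast learner, the *tracker*, follows the offline optimum and has augmented regret at most $-G+O(\kappa w(k_T(w)+1))$. Giving it a weight of order $\eta w$ cancels $G$. What remains is $O(\kappa/\eta+\eta\kappa w^2(k_T(w)+1))$, and tuning $\eta$ produces the square root.

Formally, the work function is given by $\mathbf F_0=\mathbf 0$ and
$$F_{i,t}=\min_j\{F_{j,t-1}+l_{j,t}+w\rho(j,i)\}.$$
It satisfies $\mathrm{Lip}(\mathbf F_t)\le w$ and $\min_iF_{i,t}=\mathrm{OPT}_t(w)$. The residuals are $\mathbf y_t=\mathbf l_t-(\mathbf F_t-\mathbf F_{t-1})$, with partial sums $\mathbf Y_t=\mathbf L_t-\mathbf F_t$.

**Lemma 5** *We have $\mathbf y_t\in[0,\delta_t]^N$. For $\alpha\ge1$, a path with movement $m$ that is optimal at price $\alpha w$ satisfies*
$$\sum_ty_{i_t,t}+(\alpha-1)wm\le\mathrm{OPT}_T(\alpha w)-\mathrm{OPT}_T(w).$$

**Proof** Taking $j=i$ gives $F_{i,t}\le F_{i,t-1}+l_{i,t}$, and $\mathrm{Lip}(\mathbf F_{t-1})\le w$ gives $F_{i,t}\ge F_{i,t-1}+\min_jl_{j,t}$. This proves the first claim. Next,
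$$\sum_t(F_{i_t,t}-F_{i_t,t-1})=F_{i_T,T}+\sum_{t<T}(F_{i_t,t}-F_{i_{t+1},t})\ge\mathrm{OPT}_T(w)-wm .$$
Subtract this from $\sum_tl_{i_t,t}=\mathrm{OPT}_T(\alpha w)-\alpha wm$. ■

Call round $t$ *regular* if $\delta_t\le w$, and a *jump* otherwise. A *tracker* is a sequence of distributions $\mathbf z_t$, each determined by $\mathbf l_1,\dots,\mathbf l_{t-1}$, with $\mathbf z_{t+1}=\mathbf z_t$ at jumps. Its *charges* are
$$u_t(w)=\begin{cases}w\,\mathbf z_t\cdot\mathbf y_t+w^2W(\mathbf z_t,\mathbf z_{t+1})&\text{if $t$ is regular,}\\ \delta_t^2&\text{if $t$ is a jump.}\end{cases}$$
In regular rounds $0\le u_t(w)\le2w^2$. Write $U_t(w)=\sum_{s\le t}u_s(w)$.

For general metrics we use the following result of Coester and Lee (2019, Theorem 1.3 and the proof of Corollary 1.4). On any $N$-point metric of diameter at most $w$, there is a randomized online algorithm that sees each non-negative cost vector before moving, and whose expected service and movement cost is $O(\kappa^2)(\mathrm{opt}+w)$. Here $\mathrm{opt}$ is the optimal offline cost.

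**Lemma 6** *(i) For the uniform metric, some tracker satisfies $U_T(w)\le14V_T(w)+7\kappa w^2$ for all $T$.*

*(ii) For any metric, some tracker satisfies $U_T(w)\le O(\kappa^2)\,w\big(\mathrm{OPT}_T(2w)-\mathrm{OPT}_T(w)+w\big)+q_T(w)$ for all $T$.*

**Proof** Jumps contribute exactly $q_T(w)$, so we consider regular rounds only.

(i) Run Hedge with rate $1/w$ on the residuals of the regular rounds, in phases. A phase starts from the uniform distribution and ends once every expert has accumulated residual at least $\kappa w$ in it.

The smallest accumulated residual in a phase never exceeds $(\kappa+1)w$. By (3), the potential increments $g_t$ of a phase sum to at most $2\kappa w$. Lemma 1 gives $u_t(w)\le3wg_t$, apart from at most $w^2$ for the restart. Each phase is therefore charged at most $7\kappa w^2$.

Take a path that is optimal at price $\kappa w$, with $m$ switches. In each of the $n$ completed phases it either switches or incurs residual at least $\kappa w$. Since $\kappa\le2(\kappa-1)$, Lemma 5 yields
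$$n\kappa w\le\sum_ty_{i_t,t}+\kappa wm\le2\big(\mathrm{OPT}_T(\kappa w)-\mathrm{OPT}_T(w)\big).$$
There are at most $n+1$ phases, and the claim follows.

(ii) Run the Coester-Lee algorithm on the metric $w\rho$ and the residuals of the regular rounds. Let $\mathbf z_t$ be the law of its state before round $t$. In a regular round $\mathrm{Lip}(\mathbf y_t)\le3w$, so
$$u_t(w)/w\le\mathbf z_{t+1}\cdot\mathbf y_t+4wW(\mathbf z_t,\mathbf z_{t+1}).$$
This is at most four times that algorithm's expected cost in the round. Lemma 5 with $\alpha=2$ gives $\mathrm{opt}\le\mathrm{OPT}_T(2w)-\mathrm{OPT}_T(w)+w$, where the last term pays for the initial move. ■

Now let $0<\eta\le1/(3w)$ and $\lambda=3\eta w$. Our learner at price $w$ is
$$\mathbf p_t=(1-\lambda)\mathbf h_t+\lambda\mathbf z_t,\qquad h_{i,t}\propto e^{-\eta Y_{i,t-1}}.\tag{5}$$
We compare it with ordinary Hedge, $\pi_{i,t}\propto e^{-\eta L_{i,t-1}}$, which does not depend on $w$. The next lemma holds on every interval, with boundary terms of order only $\eta w^2$. This will make it cheap to change prices.

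**Lemma 7** *We have $W(\mathbf p_t,\boldsymbol\pi_t)\le4\eta w$ for all $t$. For all $a\le b$,*
$$\sum_{t=a}^b\big(\mathbf p_t\cdot\mathbf l_t+BW(\mathbf p_t,\mathbf p_{t+1})\big)\le\Phi_\eta(\mathbf L_b)-\Phi_\eta(\mathbf L_{a-1})+8\eta w^2+6\eta\sum_{t=a}^bu_t(w).$$

**Proof** Apply Lemma 1 to $\mathbf Y_t$ and the vector with entries $F_{i,t}-\mathrm{OPT}_t(w)\in[0,w]$. It gives $W(\mathbf h_{t+1},\boldsymbol\pi_{t+1})\le\eta w$ and
$$0\le\Phi_\eta(\mathbf Y_t)+\mathbf h_{t+1}\cdot\mathbf F_t-\Phi_\eta(\mathbf L_t)\le\eta w^2 .$$
Since $W(\mathbf p_{t+1},\mathbf h_{t+1})\le\lambda$, the first claim follows, and $\Psi_t=\Phi_\eta(\mathbf Y_t)+\mathbf p_{t+1}\cdot\mathbf F_t$ satisfies
$$|\Psi_t-\Phi_\eta(\mathbf L_t)|\le4\eta w^2\qquad(t\ge0).\tag{6}$$

Using $\mathbf l_t=\mathbf y_t+\mathbf F_t-\mathbf F_{t-1}$, $\mathrm{Lip}(\mathbf F_t)\le w$ and $B\le w$, we get
$$\mathbf p_t\cdot\mathbf l_t+BW(\mathbf p_t,\mathbf p_{t+1})\le A_t+\mathbf p_{t+1}\cdot\mathbf F_t-\mathbf p_t\cdot\mathbf F_{t-1},$$
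where $A_t=\mathbf p_t\cdot\mathbf y_t+2wW(\mathbf p_t,\mathbf p_{t+1})$. Let $g_t=\Phi_\eta(\mathbf Y_t)-\Phi_\eta(\mathbf Y_{t-1})\in[0,\delta_t]$. By the convexity of $W$ and Lemma 1,
$$A_t\le(1-\lambda)(1+\eta\delta_t+2\eta w)g_t+\lambda\big(\mathbf z_t\cdot\mathbf y_t+2wW(\mathbf z_t,\mathbf z_{t+1})\big).$$

In a regular round, the first term is at most $(1-\lambda)(1+\lambda)g_t\le g_t$, and the second is at most $6\eta u_t(w)$. At a jump, the first term is at most $g_t+\eta\delta_t^2$. The tracker does not move, so the second is at most $\lambda\delta_t\le3\eta\delta_t^2$.

In both cases round $t$ costs at most $\Psi_t-\Psi_{t-1}+6\eta u_t(w)$. Sum over $t$ and apply (6) at both ends. ■

## 5. Optimal Bounds at All Prices Simultaneously

Let $w_j=2^jB$ for $j\ge0$. By Lemma 7, the learners for different prices share one potential. Choosing among them is thus an experts problem with losses $u_t(w_j)$, in which a visit to $w_j$ costs order $w_j^2$.

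A generic experts algorithm would pay for the number of prices, which grows with $T$. We avoid this by perturbing each price at its own scale. A jump charges all small prices together, so we also give each initial segment of prices a shared perturbation.

Fix $r\ge0$ and a starting round $a$. Draw independent standard exponential variables $X_0,X_0',\dots,X_r,X_r'$, and for $t\ge a$ set
$$\xi_j=w_j^2X_j'+\sum_{i=j+1}^rw_i^2X_i,\qquad J_t=\arg\min_{0\le j\le r}\Big\{\sum_{s=a}^{t-1}u_s(w_j)-\xi_j\Big\}.\tag{7}$$

**Lemma 8** *For every $n\ge a-1$,*
$$\mathbb E\sum_{t=a}^n\Big(u_t(w_{J_t})+w_{J_t}^21_{\{J_{t+1}\ne J_t\}}\Big)\le2e^2\Big(\min_{j\le r}U_n(w_j)+3w_r^2\Big).$$

The proof appears in Appendix A. The complete algorithm is as follows.

1. For every price $w_j$, maintain the work function, residuals and tracker from round 1 onward. Let $H_t=\min_{j\ge0}\{w_j^2+U_t(w_j)/\kappa\}$.
2. Let $r_t$ be the least $r\ge0$ with $w_r^2\ge H_{t-1}$. This index is non-decreasing in $t$. An *epoch* is a maximal interval on which it is constant.
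3. When an epoch with index $r$ starts, set $\eta=1/(3w_r)$ and start (7) afresh. In each round $t$ of the epoch, play (5) with price $w_{J_t}$ and rate $\eta$.

All prices above $\sum_{s\le t}\delta_s$ have $\mathbf F_t=\mathbf L_t$ and zero residuals. For the uniform metric they share one state, so a round takes $O(N\log(2+\sum_{s\le t}\delta_s/B))$ operations.

**Theorem 9** *For every loss sequence and every $T$, the algorithm satisfies the following.*

*(i) For the uniform metric,*
$$\mathbb E[\widetilde R_T]=O\Big(\inf_{w\ge B}\big\{\kappa w+\sqrt{\kappa V_T(w)}\big\}\Big).$$

*(ii) For any metric, using the trackers of Lemma 6(ii),*
$$\mathbb E[\widetilde R_T]=O\Big(\inf_{w\ge B}\sqrt{\kappa^3w\big(\mathrm{OPT}_T(2w)-\mathrm{OPT}_T(w)+w\big)+\kappa q_T(w)}\Big).$$

**Proof** The epochs depend only on the losses. Consider an epoch $[a,b]$ with index $r$, truncated at $T$ if necessary. Since $H_{b-1}\le w_r^2$, some $j\le r$ has $U_{b-1}(w_j)\le\kappa w_r^2$.

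Cut $[a,b-1]$ into maximal stretches on which $J_t$ is constant, and apply Lemma 7 to each. Passing through $\boldsymbol\pi_t$, a change of price from $w$ to $w'$ adds an SC of at most $4\eta B(w+w')\le4\eta(w^2+w'^2)$. A stretch at price $w$ thus has total overhead at most $16\eta w^2$, in addition to its charges.

Every stretch but the last ends with a change of $J_t$, and the potentials telescope. By (3) and Lemma 8, the expected cost of $[a,b-1]$ is at most
$$L_{b-1}^*-L_{a-1}^*+\frac\kappa\eta+16\eta\big(w_r^2+2e^2(\kappa+3)w_r^2\big)=L_{b-1}^*-L_{a-1}^*+O(\kappa w_r).$$

The loss in round $b$ is at most $\min_il_{i,b}+\delta_b\le L_b^*-L_{b-1}^*+\delta_b$. The switches into and out of that round cost at most $2B\le2w_r$. For each $j$, either $\delta_b\le w_j$ or $\delta_b^2\le U_b(w_j)$. Hence $\delta_b^2\le\kappa H_b\le\kappa w_{r_{b+1}}^2$.

Now sum over the epochs. Their indices are distinct, and so are the indices $r_{b+1}$, except possibly the last. Both sums are therefore geometric. Since $w_{r_{T+1}}^2\le4H_T$,
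$$\mathbb E[\widetilde R_T]=O(\kappa\sqrt{H_T})=O\Big(\min_j\big\{\kappa w_j+\sqrt{\kappa U_T(w_j)}\big\}\Big).$$

Lemma 6 now gives both claims for prices on the grid. For any other $w\ge B$, take $w_j\in[w,2w)$. Then $q_T(w_j)\le q_T(w)$. Also, by (2) and the monotonicity of $k_T$, replacing $w$ with $w_j$ at most doubles $\mathrm{OPT}_T(\alpha w)-\mathrm{OPT}_T(w)$. ■

Theorem 9(i) and Corollary 4 match for every budget $\psi$. In particular, one may take $\psi$ to be the variation of any given sequence. No valid bound that is monotone in the function $V_T(\cdot)$ can therefore improve on (1) by more than a constant factor, on any sequence.

Playing the law of $e_t$ as a fractional decision gives a deterministic learner. It satisfies (1) for the SC $\frac B2\|\mathbf p-\mathbf p'\|_1$, even against an adaptive adversary.

Substituting (2) into Theorem 9(i) gives two explicit forms.

**Corollary 10** *For the uniform metric and all $w\ge B$ simultaneously,*
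$$\mathbb E[\widetilde R_T]=O\Big(\kappa w+\sqrt{\kappa q_T(w)}+\min\Big\{\kappa w\sqrt{k_T(w)},\ \sqrt{\kappa w\,(L_T^*-\mathrm{OPT}_T(w))}\Big\}\Big).$$

For losses in $[0,1]$ and $w\ge1$, the jump term vanishes. The first form is then the bound in the abstract, and for $w=B\ge1$ it is tight by Theorem 3(i). The second form replaces the loss of the best expert, in the bound of Gofer (2014, Theorem 10(ii)), by the amount a clairvoyant player could save by switching.

We end this section with convex losses and normed SCs.

**Corollary 11** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter 1 in some norm, and let the SC be $B\|\mathbf x-\mathbf x'\|$. Suppose that $T$ is known and that convex 1-Lipschitz losses $f_t$ are revealed in full after each round. Let $M_T(w)$ be the length of a path minimizing $\sum_tf_t(\mathbf x_t)+w\sum_t\|\mathbf x_{t+1}-\mathbf x_t\|$. Some deterministic learner guarantees, for all $w\ge\max\{B,1\}$,*
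$$\widetilde R_T=O\Big((d\log(3T))^{3/2}\,w\sqrt{M_T(w)+1}\Big).$$

**Proof** Use a $1/T$-net of $\mathcal K$ with $2\le N\le(3T)^d$ points as experts, with the norm as the metric. Then $q_T(w)=0$. Rounding a path to the net adds at most 1 to its loss and at most 2 to its length. On the net, therefore,
$$\mathrm{OPT}_T(2w)-\mathrm{OPT}_T(w)\le wM_T(w)+1+4w,$$
and the best fixed point is worse by at most 1. Apply Theorem 9(ii) and play the expected net point. By convexity, this increases neither the loss nor the SC. ■

## 6. Application to Option Pricing with Transaction Costs

We use the market of Gofer (2014). Assets have positive prices $X_{i,t}$ with $X_{i,0}=1$, and the interest rate is zero. A trade costs at most a fraction $c\in(0,1)$ of its value. Setting up the initial portfolio and settling at time $T$ are free. If a strategy dominates an option's payoff on every valid price path, then absence of arbitrage bounds the option's price by that strategy's initial capital.

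Put $l_{i,t}=-\ln(X_{i,t}/X_{i,t-1})$ and $B=\ln\frac{1+c}{1-c}$, and use the uniform metric. Then $k_T(w)$ is the number of trades made by a clairvoyant investor who keeps a fraction $e^{-w}$ of wealth at each trade.

**Theorem 12** *Suppose every valid path satisfies $\inf_{w\ge B}\{\kappa w+\sqrt{\kappa V_T(w)}\}\le\gamma$. Then the option paying $\max_iX_{i,T}$ has price at most $e^{O(\gamma)}$. When the assets are a stock and cash, an at-the-money call has price at most $e^{O(\gamma)}-1$.*

**Proof** Moving wealth between two assets multiplies it by at least $e^{-B}$. A unit of capital that follows $e_1,\dots,e_T$ therefore ends with at least $e^{-\widetilde R_T}\max_iX_{i,T}$, where each switch is charged $B$.

Keep a separate account for each possible prefix $e_1,\dots,e_t$ of our algorithm, and split each account according to the conditional law of $e_{t+1}$. This strategy is deterministic and uses only past prices. Its final wealth is at least
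$$\mathbb E\big[e^{-\widetilde R_T}\big]\max_iX_{i,T}\ge e^{-\mathbb E[\widetilde R_T]}\max_iX_{i,T}.$$
Apply Theorem 9(i). For the call, use $(x-1)_+=\max\{x,1\}-1$. ■

### 6.1. Recovering the Black-Scholes Price

For one stock with a continuous price $S_t$, $t\in[0,T]$, the bound can be made explicit. Let $S_0=1$. The stock can be bought at $(1+c)S_t$ and sold at $(1-c)S_t$ at any time, and cash can be borrowed.

Fix $w>0$ and divide the path into alternating *legs*, which play the role of the clairvoyant investor's holding periods. The first leg is upward. An upward leg ends when the price falls to $e^{-w}$ times its maximum over the leg. A downward leg ends when the price rises to $e^w$ times its minimum over the leg.

Let $\theta=w+B$, let $E_1,E_2,\dots$ be independent standard exponential variables, and define
$$\ln Z_m=\begin{cases}(1-e^{-\theta})E_m-\theta&\text{for odd }m,\\ \theta-(e^\theta-1)E_m&\text{for even }m.\end{cases}$$

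**Theorem 13** *If every valid path has at most $n$ legs, counting the unfinished one, then a call with strike $K$ has price at most $\mathbb E(Z_1\cdots Z_n-K)_+$. As $\theta\to0$ with $n\theta^2\to v>0$, this bound tends to the Black-Scholes price with total variance $v$.*

The proof is given in Appendix A. For comparison, a geometric Brownian path with total variance $v_0$ has infinite length, but about $v_0/w^2$ legs when $w$ is small. That budget gives $n\theta^2\approx v_0(1+B/w)^2$, so transaction costs inflate the volatility in the bound by the factor $1+B/w$.

## 7. Conclusion

With SCs, the role of quadratic variation passes to the variation at a price no smaller than the cost of a switch. One algorithm adapts to the best such price, and it is optimal for every budget on this variation. In particular, regret to the best fixed expert grows at most like the square root of the number of switches of the offline optimum. The same viewpoint gives option price bounds that survive transaction costs on rough paths.

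**Future work** Our matching lower bounds concern the uniform metric. We have not determined the right power of $\log N$ for general metrics. Corollary 11 uses a net of exponential size and depends logarithmically on $T$, and an efficient, horizon-free version would be valuable.

## Appendix A. Missing Proofs

**Proof of Lemma 2:** Let $A=10^4$ and $n=\lfloor a^2/(80A)\rfloor$. If $n=0$, then $a$ is bounded by a constant and $\tau=1$ suffices. Assume $n\ge1$.

For $h\in\{1,2,4,\dots\}$, an *$h$-move* occurs when the walk reaches a multiple of $h$ different from the last multiple of $h$ it visited. Let $m_h(t)$ count the $h$-moves up to time $t$. Let $\tau$ be the first time at which $h^2m_h\ge An$ for some $h$, or $n$ if that comes first.

If $h\ge2$ and $m_h(\tau)\ge1$, then $m_{h/2}(\tau-1)\ge1$, and so $h^2<4An$. The same inequality is trivial for $h=1$. Each count grows by at most one per step, so $h^2m_h(\tau)\le5An$ for all $h$.

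Fix $u\ge1$ with $k_\tau(u)\ge1$. The walk changes by at least $u$ over every constant segment of a path that is optimal at price $u$. Otherwise, holding the other expert on that segment would lower the cost. Take $h=1$ if $u<2$, and otherwise take the $h$ with $2h\le u<4h$. Each segment then contains an $h$-move, so
$$u^2k_\tau(u)\le16h^2m_h(\tau)\le a^2 .$$
Since $k_\tau$ is an integer, it vanishes for $u>a$. Thus, for $w\ge1$,
$$L_\tau^*-\mathrm{OPT}_\tau(w)=\int_w^\infty k_\tau(u)\,du\le(a^2/w-a)_+\le(a^2/w-w)_+ .$$

It remains to show that early stopping is rare. The gaps between $h$-moves are independent copies of the exit time from $(-h,h)$, which has mean $h^2$ and variance $\frac23h^2(h^2-1)\le h^4$. With $M=\lceil An/h^2\rceil$, Chebyshev's inequality gives
$$\mathbb P(m_h(n)\ge M)\le\frac{Mh^4}{(Mh^2-n)^2}\le\frac4M\le\frac{4h^2}{An}.$$
These bounds sum to less than $0.06$ over $h\le10\sqrt n$. A move for any larger $h$ requires $\max_{t\le n}|S_t|>10\sqrt n$, which has probability at most $0.01$ by Kolmogorov's inequality. Hence $\mathbb E(S_n-S_\tau)^2=\mathbb E(n-\tau)\le0.07n$, and
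$$\mathbb E|S_\tau|\ge\sqrt{n/3}-\sqrt{0.07n}\ge\sqrt n/4=\Omega(a).\qquad■$$

**Proof of Lemma 8:** Call the expression minimized in (7) the *score* of $j$, and let $\mu_t$ be the smallest score before round $t$. It is non-decreasing in $t$, and ties have probability zero.

Fix $t$. If $\delta_t>w_r$ or $r=0$, all scores rise equally, so $J_{t+1}=J_t$ and $\mu_{t+1}-\mu_t=u_t(w_{J_t})$. Otherwise, partition $\{0,\dots,r\}$ into groups, each with a variable $X$ and a scale $s$:

- Each $j$ with $w_j\ge\delta_t$ forms its own group, with $X=X_j'$ and $s=w_j^2$.
- The remaining indices, if any, form a group $\{0,\dots,i-1\}$, with $X=X_i$ and $s=w_i^2\ge\delta_t^2$.

All members $j$ of a group $G$ receive the same charge $u\le2s$ and have $w_j^2\le s$. The term $-sX$ appears in their scores and in no others.

Condition on all variables except $X$. The event $J_t\in G$ then has the form $X>x_0$ for some real $x_0$, and $s(X-x_0)$ is the lead of $J_t$ over the best index outside $G$. Given $J_t\in G$, this lead exceeds $u$ with probability at least $e^{-u/s}$, by memorylessness. In that case $J_{t+1}=J_t$ and $\mu_{t+1}-\mu_t=u$.

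We have $e^{-u/s}\ge e^{-2}$ and $s(1-e^{-u/s})\le u$. Summing over the groups gives
$$\mathbb E[u_t(w_{J_t})]\le e^2\,\mathbb E[\mu_{t+1}-\mu_t],\qquad\mathbb E\big[w_{J_t}^21_{\{J_{t+1}\ne J_t\}}\big]\le\mathbb E[u_t(w_{J_t})].$$
Finally, $\mu_{n+1}-\mu_a\le\min_{j\le r}U_n(w_j)+\max_j\xi_j$ and $\mathbb E\max_j\xi_j\le2\sum_{j\le r}w_j^2\le3w_r^2$. Summing over $t$ proves the lemma. ■

**Proof of Theorem 13:** Let $f_{n+1}(s)=(s-K)_+$ and $f_m(s)=\mathbb Ef_{m+1}(sZ_m)$ for $m\le n$. Direct integration gives $\mathbb EZ_m=1$. Hence every $f_m$ is convex, and $f_m\ge f_{n+1}$ by Jensen's inequality.

For odd $m$, put $\beta=1-e^{-\theta}$ and $\bar s=se^{-\theta}$. For even $m$, put $\beta=e^\theta-1$ and $\bar s=se^\theta$. In these two cases, respectively,
$$f_m(s)=\frac{s^{1/\beta}}\beta\int_s^\infty f_{m+1}(xe^{-\theta})\,x^{-1-1/\beta}\,dx,\qquad f_m(s)=\frac{s^{-1/\beta}}\beta\int_0^sf_{m+1}(xe^\theta)\,x^{-1+1/\beta}\,dx .$$
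Thus $f_m$ is continuously differentiable for $m\le n$, and differentiation gives, in both cases,
$$f_m(s)+f_m'(s)(\bar s-s)=f_{m+1}(\bar s).\tag{8}$$
For $m<n$ we also have $f_m'(s)=\mathbb E[Z_mf_{m+1}'(sZ_m)]$. For odd $m$, $sZ_m\ge\bar s$, so $f_m'(s)\ge f_{m+1}'(\bar s)$. For even $m$, both inequalities are reversed.

During leg $m$, let $s$ be $(1+c)$ times the leg's running maximum if $m$ is odd, and $(1-c)$ times its running minimum if $m$ is even. Hold $f_m'(s)$ shares and $f_m(s)-sf_m'(s)$ in cash. We check that this strategy pays for all its trades.

Within a leg, the cash changes by $-s\,df_m'(s)$, so shares are traded at price $s$. In an upward leg, $s$ moves only upward and only when it equals the buying price, and the trade is a purchase. In a downward leg, $s$ moves only downward and only when it equals the selling price, and the trade is a sale.

When an upward leg ends, the selling price is $\bar s$, which is also the initial value of $s$ for the next leg. By (8), selling $f_m'(s)-f_{m+1}'(\bar s)\ge0$ shares produces exactly the next portfolio. When a downward leg ends, the buying price is $\bar s$, and the same argument applies to a purchase.

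At time $T$ the path is in some leg $m\le n$, and $S_T$ lies between $s$ and $\bar s$. The portfolio's value is affine in the stock price, and equals $f_m(s)$ and $f_{m+1}(\bar s)$ at these two points. It dominates the convex payoff at both, and hence at $S_T$. By convexity, the initial capital is
$$f_1(1+c)-cf_1'(1+c)\le f_1(1)=\mathbb E(Z_1\cdots Z_n-K)_+ .$$

For the limit, $\ln Z_m$ has mean $-\theta^2/2+O(\theta^3)$, variance $\theta^2+O(\theta^3)$, and third absolute central moment $O(\theta^3)$. By Lyapunov's theorem, $\sum_{m\le n}\ln Z_m$ converges in law to a normal variable with mean $-v/2$ and variance $v$. Since $\mathbb E[Z_1\cdots Z_n]=1$, the bound equals $1-K+\mathbb E(K-Z_1\cdots Z_n)_+$. The last integrand is bounded and continuous, so the bound converges to the Black-Scholes price. ■
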